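\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\iden}{\mathbb{I}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Rref}{\mathcal{R}^{\mathsf{Refl}}}
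\newcommand{\Pref}{\mathsf{Prot}_{\mathsf{Refl}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Reflection Proof for Linear Queries\\ under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Bassily \cite{Bas18}: under pure $\eps$-local differential privacy, $d$ offline linear queries over a domain of size $J$ can be estimated from $n$ users with an $L_2$ error that has no dependence on $d$ in high dimensions. For $\eps\le1$ and a queries matrix with columns of norm at most $r$, the bound we prove is
\[
r\cdot\min\left(\Big(\frac{80\log J}{n\eps^2}\Big)^{1/4},\ \sqrt{\frac{8d}{n\eps^2}}\right).
\]
This is smaller than the bound stated in \cite{Bas18}, both in its constants and by the absence of $\log n$.

Each user draws a Gaussian vector and sometimes reflects it. The average report then equals an \emph{exact} Gaussian plus a reweighted sample mean, and a variance computation handles the latter. The proof uses neither rejection sampling nor the subGaussian analysis of the reports on which later proofs rest.
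\end{abstract}

\section{Introduction}

In the local model of differential privacy \cite{War65,DMNS06}, nobody is trusted with raw data. Users randomize their own items, and a server computes its estimates from the randomized reports. A basic task in this model is to answer linear queries. There are $n$ users with items $v_1,\dots,v_n\in[J]$, sampled independently from an unknown distribution $\bp$. A matrix $\bA\in\R^{d\times J}$ is announced in advance, and the server must estimate $\bA\bp$. Mean estimation over a finite set and distribution estimation are both of this form.

Suppose the columns of $\bA$ have $L_2$ norm at most $r$. The main result of Bassily \cite[Theorems~3.3 and~3.4]{Bas18} is that, for $\eps\le1$ and $n\ge120$, a non-interactive protocol with pure $\eps$-local differential privacy ($\eps$-LDP) has expected $L_2$ error at most
\begin{equation}\label{eq:target}
r\cdot\min\left(\Big(\frac{280\log(J)\log(n)}{n\eps^2}\Big)^{1/4},\ \sqrt{\frac{10\,d\log(n)}{n\eps^2}}\right).
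\end{equation}
If the reports could carry additive Gaussian noise, such a bound would follow quickly from the projection technique of Nikolov, Talwar and Zhang \cite{NTZ13}. Additive Gaussian noise does not give pure privacy, so the difficulty is to do without it. We observe that a purely private report can be written as data-independent Gaussian noise plus a random multiple of the user's column. The Gaussian argument then applies directly.

\subsection{Results and comparison to previous works}

\paragraph{Offline linear queries:} Put $c_\eps=\frac{e^\eps+1}{e^\eps-1}$. For every $\eps>0$ and $n\ge1$, we prove that the protocol of Section~\ref{sec:offline} is $\eps$-LDP and has expected $L_2$ error at most
\[
r\cdot\min\left(\Big(\frac{16\,c_\eps^2\log J}{n}\Big)^{1/4},\ \sqrt{\frac{\pi c_\eps^2\,d}{2n}}\right).
\]
This implies \eqref{eq:target} (Corollary~\ref{cor:main}). Our protocol is not the one in \cite{Bas18}. Some change is necessary, because the rejection-sampling protocol printed there does not meet its stated guarantees (Section~\ref{sec:rej}). The separate result of \cite{Bas18} on adaptive queries is not treated here.

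\paragraph{Earlier proofs:} The argument of \cite{Bas18} analyzes an $(\eps,\delta)$ protocol and then simulates it by rejection sampling. The simplest earlier proof we know is that of B\l{}asiok, Bun, Nikolov and Steinke \cite{BBNS19}, which already avoids the $\log n$; see \cite[Lemma~9]{ENU20} and \cite[Theorem~19]{GKKMS23} for concise accounts. Besides privacy, unbiasedness and the projection inequality, that proof has four steps:
\begin{enumerate}
\item show that a centered report is subGaussian in every direction;
\item show that this property passes to the average, with the right parameter;
\item bound the maximum of the resulting subGaussian variables;
\item add the sampling error, to pass from the data set to $\bp$.
\end{enumerate}
Our proof has no counterpart of the first two steps, and it needs the third only for true Gaussians. Everything non-Gaussian is absorbed into the variance computation of the fourth. The one extra input is the second moment of a scalar Gaussian. No tail bound or moment generating function of a report appears.

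\paragraph{Sources of the ideas:} Neither the rate nor the distribution of our reports is new. Favoring the half-space that faces the input is due to Duchi, Jordan and Wainwright \cite{DJW13}. Up to constants, our reports have the law of the Gaussian variant in \cite{BBNS19}, and for unit inputs this is PrivUnitG \cite{AFT22} with threshold zero. Splitting a Gaussian into its components along and orthogonal to a signal is standard. It is used in \cite{AFT22}, and by Plan, Vershynin and Yudovina \cite{PVY17} to analyze a projected linear estimator when all observations share one signal direction.

Our contribution is the coupling in Lemma~\ref{lem:split} and the proof built on it. One can favor a half-space by sometimes \emph{negating} a standard Gaussian vector, which moves it a distance of order $\sqrt d$. \emph{Reflecting} it gives the same law but moves it a distance of order $1$. That displacement is small enough to be treated as sampling error, even though every user reflects in a different direction.

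\section{Preliminaries and Definitions}

Throughout, $\|\cdot\|$ is the $L_2$ norm and logarithms are natural.

\subsection{Local differential privacy}

\begin{definition}
A randomizer $\mathcal R$ on $[J]$ is $\eps$-LDP if $\Pr[\mathcal R(v)\in S]\le e^\eps\Pr[\mathcal R(v')\in S]$ for all $v,v'\in[J]$ and all measurable $S$. A non-interactive protocol is $\eps$-LDP if each user sends only the output of one such randomizer.
\end{definition}

\subsection{Accuracy definition}

For $r>0$, let $\cC_2(r)$ be the set of matrices $\bA\in\R^{d\times J}$ whose columns $\ba_1,\dots,\ba_J$ have norm at most $r$. If a protocol $\mathsf{Prot}$ returns $\hat\by$, its error is
\[
\err_{\mathsf{Prot},L_2}(\cC_2(r),n)=\sup_{\bA\in\cC_2(r)}\ \sup_{\bp}\ \E\|\hat\by-\bA\bp\|.
\]
The expectation covers both the i.i.d.\ items $v_i\sim\bp$ and the users' coins.

\subsection{Two standard facts}

\begin{fact}\label{fact:proj}
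Let $K\subset\R^d$ be compact and convex, let $\bmu\in K$, and let $\hat\by$ be the point of $K$ nearest to $\bar\by$. Then $\|\hat\by-\bmu\|^2\le\ip{\bar\by-\bmu}{\hat\by-\bmu}$.
\end{fact}
\begin{proof}
Moving from $\hat\by$ toward $\bmu$ cannot decrease the distance to $\bar\by$, so $\ip{\bar\by-\hat\by}{\hat\by-\bmu}\ge0$. Add $\|\hat\by-\bmu\|^2$ to both sides.
\end{proof}

\begin{fact}\label{fact:max}
If $X_1,\dots,X_J$ are centered Gaussians with variances at most $s^2$, where $s>0$ and $J\ge2$, then $\E\max_jX_j\le s\sqrt{2\log J}$.
\end{fact}
\begin{proof}
By Jensen's inequality, $e^{\lambda\E\max_jX_j}\le\sum_j\E e^{\lambda X_j}\le Je^{\lambda^2s^2/2}$. Take $\lambda=\sqrt{2\log J}/s$.
\end{proof}

\section{$(\eps,0)$-LDP Protocol for Offline Linear Queries}\label{sec:offline}

\subsection{The protocol and its guarantees}

Set $\sigma=\sqrt{\pi/2}\;c_\eps r$. Algorithm~\ref{alg:rand} is the users' randomizer, and Algorithm~\ref{alg:prot} is the full protocol.

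\begin{algorithm}[ht]
\caption{$\Rref$: local randomization by reflection}\label{alg:rand}
\begin{algorithmic}[1]
\REQUIRE Matrix $\bA\in\cC_2(r)$, item $v\in[J]$, privacy parameter $\eps$.
\STATE Let $\ba=\ba_v$ and $\theta=\|\ba\|/(c_\eps r)$. Draw $\bg\sim\cN(\mathbf 0,\sigma^2\iden_d)$.
\STATE If $\ip{\bg}{\ba}<0$, then with probability $\theta$ return the reflection $\bg-2\ip{\bg}{\ba}\,\ba/\|\ba\|^2$.
\STATE In all other cases return $\bg$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Pref$: $\eps$-LDP protocol for offline linear queries}\label{alg:prot}
\begin{algorithmic}[1]
\REQUIRE Matrix $\bA\in\cC_2(r)$, items $v_1,\dots,v_n$, privacy parameter $\eps$.
\STATE Each user $i$ independently sends $\tilde\by_i=\Rref(v_i)$.
\STATE The server forms $\bar\by=\frac1n\sum_i\tilde\by_i$.
\RETURN the point $\hat\by$ of $K=\operatorname{conv}\{\ba_1,\dots,\ba_J\}$ nearest to $\bar\by$.
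\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy Guarantee]\label{thm:priv}
Algorithm~\ref{alg:rand} is $\eps$-LDP.
\end{theorem}
\begin{proof}
Let $f$ be the density of $\bg$. The reflection is an isometry that preserves $f$. It carries a $\theta$ fraction of the mass on $\{\ip{\by}{\ba}<0\}$ to the opposite half-space. So the output has density $\big(1+\theta\sgn\ip{\by}{\ba}\big)f(\by)$, and this also holds when $\ba=\mathbf 0$. Since $\theta\le1/c_\eps<1$, the densities for any two items have ratio at most $\frac{1+1/c_\eps}{1-1/c_\eps}=e^\eps$.
\end{proof}

\begin{theorem}[Accuracy of Algorithm~\ref{alg:prot}]\label{thm:acc}
For all $\eps>0$, $n\ge1$, $\bA\in\cC_2(r)$ and $\bp$,
\[
\E\|\hat\by-\bA\bp\|^2\le r^2\cdot\min\left(4c_\eps\sqrt{\frac{\log J}{n}},\ \frac{\pi c_\eps^2\,d}{2n}\right).
\]
\end{theorem}

The idea is to write each report as the Gaussian vector the user drew plus the displacement caused by the reflection. The Gaussian vectors ignore the data, so their average is exactly Gaussian. The displacements carry the signal, and their second moment does not involve $d$.

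\begin{lemma}\label{lem:split}
Fix the item $v$, and write the output of Algorithm~\ref{alg:rand} as $\bg+\bw$. Then $\E\bw=\ba_v$ and $\E\|\bw\|^2\le\pi c_\eps r^2$.
\end{lemma}
\begin{proof}
If $\ba=\mathbf 0$ then $\bw=\mathbf 0$. Otherwise let $\bu=\ba/\|\ba\|$ and $t=\ip{\bg}{\bu}\sim\cN(0,\sigma^2)$. When $t<0$ we have $\bw=2|t|\bu$ with probability $\theta$, and in all other cases $\bw=\mathbf 0$. By the symmetry of $t$,
\[
\E\bw=\theta\,\E|t|\;\bu=\theta\sigma\sqrt{2/\pi}\;\bu=\ba,
\qquad
\E\|\bw\|^2=2\theta\sigma^2\le\pi c_\eps r^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
If $J=1$, then $K$ is a point and the error is zero, so let $J\ge2$. Put $\bmu=\bA\bp\in K$. Write $\tilde\by_i=\bg_i+\bw_i$ and average to get $\bar\by=\bar\bg+\bar\bw$, where $\bar\bg\sim\cN(\mathbf 0,\frac{\sigma^2}{n}\iden_d)$. By Lemma~\ref{lem:split}, the $\bw_i$ are i.i.d.\ with mean $\bmu$. Hence $\E\bar\by=\bmu$ and
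\begin{equation}\label{eq:var}
\E\|\bar\bw-\bmu\|^2\le\pi c_\eps r^2/n.
\end{equation}

For the first bound, take expectations in Fact~\ref{fact:proj} and use $\E\ip{\bar\by-\bmu}{\bmu}=0$:
\begin{align*}
\E\|\hat\by-\bmu\|^2
&\le\E\ip{\bar\bg}{\hat\by}+\E\ip{\bar\bw-\bmu}{\hat\by}\\
&\le\E\max_j\ip{\bar\bg}{\ba_j}+r\,\E\|\bar\bw-\bmu\| &&\text{(since $\hat\by\in K$)}\\
&\le r^2c_\eps\sqrt{\frac{\pi\log J}{n}}+r^2\sqrt{\frac{\pi c_\eps}{n}} &&\text{(Fact~\ref{fact:max} and \eqref{eq:var}).}
\end{align*}
The middle step holds pointwise, so the dependence between $\bar\bg$ and $\bar\bw$ is irrelevant. The last line is at most $4r^2c_\eps\sqrt{\log(J)/n}$, because $c_\eps\ge1$ and $\sqrt\pi\,(1+1/\sqrt{\log2})<4$.

For the second bound, Fact~\ref{fact:proj} and Cauchy--Schwarz give $\|\hat\by-\bmu\|\le\|\bar\by-\bmu\|$. The reports are i.i.d.\ with mean $\bmu$, and reflections preserve length. Therefore
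\[
\E\|\bar\by-\bmu\|^2\le\frac{\E\|\tilde\by_1\|^2}{n}=\frac{\sigma^2d}{n}=\frac{\pi c_\eps^2r^2d}{2n}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
For $0<\eps\le1$ and $n\ge1$, the protocol $\Pref$ is $\eps$-LDP and
\[
\err_{\Pref,L_2}(\cC_2(r),n)\le r\cdot\min\left(\Big(\frac{80\log J}{n\eps^2}\Big)^{1/4},\ \sqrt{\frac{8d}{n\eps^2}}\right).
\]
In particular, its error is at most \eqref{eq:target} for every $n\ge3$.
\end{corollary}
\begin{proof}
By concavity, $1/c_\eps=\tanh(\eps/2)\ge\eps\tanh(1/2)$, so $c_\eps^2\le5/\eps^2$. Apply Theorems~\ref{thm:priv} and~\ref{thm:acc} together with Jensen's inequality.
\end{proof}

\subsection{On the rejection-sampling protocol}\label{sec:rej}

This subsection is not used in the proof. It explains why we establish \eqref{eq:target} with a different protocol from Algorithms~3 and~4 in the October 2018 version of \cite{Bas18}.

There, a user with column $\ba$ draws $\by\sim\cN(\mathbf 0,s^2\iden_d)$ with $s^2=4r^2\log(n)/\eps^2$, and computes the likelihood ratio $\rho$ of $\cN(\ba,s^2\iden_d)$ to $\cN(\mathbf 0,s^2\iden_d)$ at $\by$. If $|\log\rho|\le\eps/4$, she sends $\by$ with probability $\rho/2$. Otherwise she drops out.

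Take $d=r=\eps=1$ and $J=2$, with columns $a=\pm1$, and put $L=\log n$. A transmitted value has the law $\cN(a,s^2)$ conditioned on $[a/2-L,\ a/2+L]$. The two supports differ, so the randomizer is not purely private for any finite parameter. The privacy proof in \cite{Bas18} accounts for the decision to transmit, but not for the transmitted vector.

The truncation also biases the estimate. Let every user have $a=1$, let $\phi$ be the standard normal density, and let $n$ be large. The mean of a transmitted value falls short of $1$ by at least
\[
s\Big[\phi\Big(\tfrac{L-1/2}{s}\Big)-\phi\Big(\tfrac{L+1/2}{s}\Big)\Big]
=s\,(1-e^{-1/4})\,\phi\Big(\tfrac{L-1/2}{s}\Big)
\ge s\,(1-e^{-1/4})\,\frac{n^{-1/8}}{\sqrt{2\pi}}.
\]
With probability tending to one, a constant fraction of the users transmit, and that protocol then outputs their plain average. Its expected error is thus $\Omega(n^{-1/8})$, which exceeds \eqref{eq:target} for large $n$.

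\section{$(\eps,0)$-LDP Distribution Estimation}

Take $\bA=\iden_J$ and $r=1$, so that $K$ is the probability simplex. Theorem~\ref{thm:acc} gives an $\eps$-LDP estimate $\hat\bp$ with
\[
\E\|\hat\bp-\bp\|\le\min\left(\Big(\frac{16\,c_\eps^2\log J}{n}\Big)^{1/4},\ \sqrt{\frac{\pi c_\eps^2J}{2n}}\right).
\]
This is the error bound of \cite[Theorem~4.2]{Bas18}, with $16$ and $\pi/2$ in place of $256$ and $4$. The protocol of that theorem has the additional merit of $O(\log J)$-bit reports, which Algorithm~\ref{alg:rand} does not share.

\end{document}
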